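\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pt}{\mathbf{e}}

\title{The price of distribution-free control\\ over conditional false positives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chzhen (2019) proposed to minimize false negatives in classification with $L$ labels while the expected number of false positives, given the features, stays within an integer budget $\beta$. His guarantees require a rate for estimating the regression function. We determine what can be achieved without one. Call a learning rule valid if, under every distribution, it exceeds the budget on an expected fraction at most $\delta$ of the instances. For each distribution with atomless features we prove a lower bound on the risk of valid rules that holds at every sample size, and we construct one valid procedure that attains it in the limit. The bound depends on the joint law of the labels, although the oracle depends only on their marginals. We then take the worst case over such distributions with at most $S\le L-\beta$ relevant labels per instance in expectation. The best valid rule with convergent predictions, even one tailored to the distribution, keeps exactly a share $\delta+(1-\delta)\beta/(S+\beta)$ of the oracle's true positives. For $\beta=1$ the same value holds without convergence. For $\beta\ge2$ we determine the share of unrestricted valid rules to within $\delta/\beta$. It is asymptotic to $(1-1/\beta)\,\delta\ln(1/\delta)$ when $\delta\to0$ and $S\ge\beta/\delta$, so that convergence then costs a logarithmic factor.
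\end{abstract}

\section{Introduction}

A multi-label classifier returns a set of labels for each instance. When few labels are relevant, it is natural to recover as many of them as possible while limiting the number of wrong ones. \citet{Chzhen19} studied two such limits. The first fixes the size of the prediction and leads to the top-$K$ procedure. The second requires that, for almost every instance, the conditional expected number of false positives be at most $\beta$. The oracle for the second constraint may return many more than $\beta$ labels, but the constraint involves the unknown distribution.

Chzhen analyzed a plug-in rule for this problem under margin and sparsity assumptions and an exponential bound on the error of a regression estimator. The exponential bound is the basis of his guarantee on false positives. He also gave a pair of distributions, depending on the sample size, on which no rule approaches the oracle risk uniformly. That example shows that some assumption is needed. It leaves open what can be guaranteed without assumptions, and how much such a guarantee costs on a fixed distribution.

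Distribution-free methods exist for \emph{marginal} criteria \citep{Bates21,Angelopoulos24}. In particular, \citet{Fisch22} bound the mean number of false positives, or the probability that it exceeds a level, over a random instance. Guarantees on a regression function at every selected point are available under known smoothness \citep{Reeve23}. Without smoothness, conditional coverage in predictive inference is essentially impossible \citep{Vovk12,Lei14,BCRT21}. The closest work to ours is \citet{Barber20}, who gave a lower bound on the length of distribution-free confidence intervals for one conditional Bernoulli mean, with an asymptotically matching randomized construction; see also \citet{Lee21}. We use her idea that a sample cannot distinguish a conditional law from a fine random mixture of other conditional laws.

We consider rules that, under every distribution, violate Chzhen's constraint on an expected fraction at most $\delta$ of the instances. For atomless features we obtain three results. First, we identify the smallest limiting risk of such rules at each distribution (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Second, we characterize the classifiers to which they can converge, and show that asking for convergence costs at most a factor $2\beta\ln(eL/\beta)$ in $\delta$, where $L$ is the number of labels (Theorems~\ref{thm:limits} and~\ref{thm:compare}). Third, we compute the worst-case loss against the oracle under Chzhen's sparsity assumption (Theorem~\ref{thm:price}). The answer is exact for convergent rules and for $\beta=1$. Otherwise it gives the share of true positives retained to within $\delta/\beta$. The hard distributions do not depend on the sample size, and their regression functions are constant.

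Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:control} treats a general distribution and Section~\ref{sec:price} the worst case under sparsity. Section~\ref{sec:discussion} lists what remains open. Proofs are in the Appendix.

\section{Framework and notation}\label{sec:framework}

Let $(X,Y)\sim P$ take values in $\mathbb R^D\times\Y$, where $\Y=\{0,1\}^L$, and fix an integer $1\le\beta<L$. We call $P$ \emph{atomless} if its marginal $P_X$ has no atoms. Let $\Delta$ be the simplex of laws on $\Y$ and $\pt_y$ the point mass at $y$. We write $Q(g)$ for the mean of a function $g$ under $Q\in\Delta$. The law of $Y$ given $X=x$ is $Q_x$, and $\eta^l(x)=P(Y^l=1\mid X=x)$. A prediction $a\in\Y$ contains $\|a\|_0$ labels and makes
\[
Z_a(y)=\sum_{l=1}^L a^l(1-y^l)
\]
false positives. The false negative risk and the \emph{violation} of a classifier $f:\mathbb R^D\to\Y$ are
\[
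\R_P(f)=\frac1L\sum_{l=1}^L P\{f^l(X)=0,\,Y^l=1\},\qquad
V_P(f)=P_X\{x: Q_x(Z_{f(x)})>\beta\}.
\]
Chzhen's class is $\F_\beta(P)=\{f:V_P(f)=0\}$, and we use the same notation for a real budget. An oracle $f^*$, minimizing the risk over $\F_\beta(P)$, ranks the labels by decreasing $\eta^l(x)$ and predicts the longest initial segment on which the sum of the $1-\eta^l(x)$ is at most $\beta$ \citep[Lemma~4.2]{Chzhen19}. We denote its length by $K(x)$. Note that $K(x)\ge\beta$.

A \emph{rule} builds a classifier $\hat f$, in a jointly measurable way, from a sample $\D\sim P^{\otimes N}$ and an independent random seed. Throughout, $\delta\in(0,1)$.

\begin{definition}
A rule is \emph{$\delta$-valid} if $\E V_P(\hat f)\le\delta$ for every $P$. A sequence of rules $\hat f_N$ \emph{converges to $f$ at $P$} if $\Pr\{\hat f_N(X)\ne f(X)\}\to0$, where $X\sim P_X$ is independent of the sample and the seed.
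\end{definition}

The violation is that of the realized classifier, so the number of false positives is never averaged over the seed. Convergence to a fixed classifier is part of the second requirement in \citet[Eq.~(3)]{Chzhen19}.

A \emph{kernel} is a measurable map $x\mapsto\pi_x\in\Delta$, read as the law of the prediction at $x$. Its risk $\R_P(\pi)$ is defined by averaging. We identify a classifier $f$ with the kernel $\pt_{f(x)}$. If $\pi_x$ is the law of $\hat f(x)$ under $P$, then $\E\R_P(\hat f)=\R_P(\pi)$.

\section{Control without assumptions}\label{sec:control}

We first explain why some violation must be tolerated. Lemma~4.5 of \citet{Chzhen19} states, under his exponential bound, that the plug-in rule belongs with high probability to $\F_{\bar\beta}(P)$ for some $\bar\beta$ close to $\beta$. Without assumptions, only rules predicting at most $\beta$ labels have this property. The argument follows the conditional coverage results cited above.

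\begin{proposition}\label{prop:as}
Let $\bar\beta<\beta+1$ and suppose that $\Pr\{\hat f\in\F_{\bar\beta}(P)\}\ge1-\epsilon$ for every $P$. Then, for every atomless $P$, with probability at least $1-\epsilon$ we have $\|\hat f(x)\|_0\le\beta$ for $P_X$-almost all $x$.
\end{proposition}

We turn to $\delta$-valid rules. A \emph{splitting} of $Q\in\Delta$ is a representation $Q=\sum_jw_jQ_j$ as a finite convex combination of laws.

\begin{definition}[Cost and certificates]
For $\pi,Q\in\Delta$ let
\[
v(\pi,Q)=\pi\{a:\|a\|_0>\beta,\ Q(Z_a)\ge\beta\},\qquad
c(\pi,Q)=\sup\sum_jw_j\,v(\pi,Q_j),
\]
where the supremum is over the splittings of $Q$. The \emph{cost} of a kernel is $C_P(\pi)=\E\,c(\pi_X,Q_X)$. A function $\ell:\Y\to[0,\infty)$ is a \emph{certificate} for $\pi\in\Delta$ if $Q'(\ell)\ge v(\pi,Q')$ for all $Q'\in\Delta$.
\end{definition}

Thus $c(\pi,\cdot)$ is the concave envelope of $v(\pi,\cdot)$, as in repeated games and Bayesian persuasion \citep{Aumann95,Kamenica11}. We abbreviate $c(\pt_a,Q)$ to $c(a,Q)$.

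\begin{lemma}\label{lem:dual}
There are a finite set $\mathcal V\subset\Delta$ and a constant $M\ge1$, depending only on $L$ and $\beta$, with the following properties.
\begin{enumerate}
\item[(i)] The supremum $c(\pi,Q)$ is attained by a splitting with components in $\mathcal V$. It equals the minimum of $Q(\ell)$ over certificates for $\pi$, and this minimum is attained by some $\ell\le M$. Both optimizers can be chosen measurably in $(\pi,Q)$.
\item[(ii)] $|c(\pi,Q)-c(\pi',Q')|\le\|\pi-\pi'\|_1+M\|Q-Q'\|_1$.
\item[(iii)] If $\|a\|_0\le\beta$ then $c(a,Q)=0$. Otherwise
\begin{equation}\label{eq:buffer}
c(a,Q)=\min\Big\{1,\ \min_{j\in\{0,\dots,\beta-1\}}\frac{Q\big((Z_a-j)_+\big)}{\beta-j}\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

The right side of \eqref{eq:buffer} is the upper buffered probability that $Z_a$ exceeds $\beta$ \citep{Rockafellar10,Mafusalov18}. For $t>0$ define the two benchmarks
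\[
\R_t(P)=\inf_{\text{kernels }\pi:\ C_P(\pi)\le t}\R_P(\pi),\qquad
\R^\circ_t(P)=\inf_{\text{classifiers }f:\ C_P(f)\le t}\R_P(f).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\hat f$ be a $\delta$-valid rule using $N$ observations. Let $P$ be any distribution, $\pi_x$ the law of $\hat f(x)$ under $P$, and $\kappa=\sum_xP_X(\{x\})^2$. Then
\[
C_P(\pi)\le\delta+\binom{N+1}{2}\kappa .
\]
In particular, $\E\R_P(\hat f)\ge\R_\delta(P)$ for every atomless $P$ and every $N$.
\end{theorem}

\begin{remark}
The proof uses validity only for distributions with marginal $P_X$, so unlabeled data do not help. In high dimension, known smoothness need not help either. If $X$ is uniform on $\{0,1\}^D$, every $\eta^l$ is $1$-Lipschitz, and the additional term is negligible as long as $N^2\ll\delta2^D$.
\end{remark}

The bound is attained. For a finite measurable partition $\mathcal B$ of $\mathbb R^D$, let $B(x)$ be the cell containing $x$, let $\bar Q_B$ be the law of $Y$ given $X\in B$, and put $b_{\mathcal B}(P)=\E\|Q_X-\bar Q_{B(X)}\|_1$.

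\begin{theorem}[Matching rule]\label{thm:upper}
For each $N\ge2$ and each $\mathcal B$ there is a $\delta$-valid rule such that, for every $P$,
\[
\E\R_P(\hat f)\le\R_\delta(P)+\frac{5M}{\delta}\bigg(b_{\mathcal B}(P)+\sqrt{\frac{2^L|\mathcal B|}{\lfloor N/2\rfloor}}\bigg).
\]
Consequently, one sequence of $\delta$-valid rules satisfies $\E\R_P(\hat f_N)\to\R_\delta(P)$ for all atomless $P$.
\end{theorem}

The predictions of this rule need not converge. The next result describes the possible limits of valid rules.

\begin{theorem}[Attainable limits]\label{thm:limits}
Let $P$ be atomless. A classifier $f$ is the limit at $P$ of some sequence of $\delta$-valid rules if and only if $C_P(f)\le\delta$. Hence $\R^\circ_\delta(P)$ is the infimum of the limiting risks of $\delta$-valid rules that converge at $P$.
\end{theorem}

Here the sequence may be tailored to $P$, but it must be valid under every distribution. The benchmarks differ because, against a random prediction, a single splitting has to serve for all predictions at once. This is the distinction between public and private persuasion \citep{Dughmi17}. We can bound the difference, which turns the explicit formula \eqref{eq:buffer} into a lower bound for all valid rules.

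\begin{theorem}[Comparison]\label{thm:compare}
Let $\Lambda=2\beta\ln(eL/\beta)$. Then $\sum_a\pi(a)\,c(a,Q)\le\Lambda\,c(\pi,Q)$ for all $\pi,Q\in\Delta$, and for every atomless $P$,
\[
\R^\circ_{\Lambda\delta}(P)\le\R_\delta(P)\le\R^\circ_\delta(P).
\]
Any factor $\Lambda$ for which this display holds for all $\delta$ and all atomless $P$ is at least $(1-1/\beta)\ln(L/\beta)$.
\end{theorem}

\section{Price of control under sparsity}\label{sec:price}

Fix an integer $1\le S\le L-\beta$. The expected number of true positives of a kernel is $T_P(\pi)=\E\|Y\|_0-L\R_P(\pi)$. Define $T^*(P)$, $T_\delta(P)$ and $T^\circ_\delta(P)$ in the same way from $\R_P(f^*)$, $\R_\delta(P)$ and $\R^\circ_\delta(P)$. Let $\mathcal P_S$ consist of the atomless distributions with $T^*(P)>0$ and
\[
\sum_{l=1}^L\eta^l(X)\le S\quad\text{almost surely},
\]
which is Assumption~4.7 of \citet{Chzhen19}. The worst-case shares of the oracle's true positives are
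\[
\rho=\inf_{P\in\mathcal P_S}\frac{T_\delta(P)}{T^*(P)},\qquad
\rho^\circ=\inf_{P\in\mathcal P_S}\frac{T^\circ_\delta(P)}{T^*(P)} .
\]
By Section~\ref{sec:control}, these refer to all valid rules and to convergent valid rules, respectively. Set
\[
\bar K=S+\beta,\qquad\lambda=\frac{\beta}{\bar K},\qquad\delta'=\Big(1-\frac1\beta\Big)\delta,\qquad u=\max\{\lambda,\delta'\}.
\]

\begin{theorem}\label{thm:price}
We have $\rho\ge\rho^\circ=\lambda+(1-\lambda)\delta$ and
\begin{equation}\label{eq:price}
u+\delta'\ln\frac1u\ \le\ \rho\ \le\ u+\delta'\ln\frac1u+(1-u)\frac\delta\beta .
\end{equation}
In particular, $\rho=\rho^\circ$ when $\beta=1$. Each upper bound is witnessed by one distribution with an arbitrary atomless marginal, with $Y$ independent of $X$, and with $\eta^l\equiv1-\lambda$ for $l\le\bar K$ and $\eta^l\equiv0$ for $l>\bar K$.
\end{theorem}

For fixed $\beta\ge2$, as $\delta\to0$ with $S\ge\beta/\delta$, this gives
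\[
\rho\sim\Big(1-\frac1\beta\Big)\delta\ln\frac1\delta,\qquad\text{whereas}\qquad\rho^\circ\le2\delta .
\]
For $\beta=5$, $S=45$ and $\delta=0.1$, the top-$\beta$ procedure keeps a share $\lambda=0.1$ in the worst case, while $\rho^\circ=0.19$ and $0.284\le\rho\le0.303$.

In both examples the oracle has zero risk. In the example for $\rho^\circ$, the limit of any convergent valid rule has excess risk at least
\[
(1-\delta)\,\frac{S^2}{L(S+\beta)},
\]
and this is the largest value of $\R^\circ_\delta(P)-\R_P(f^*)$ over $\mathcal P_S$.

\begin{remark}
In the examples the oracle spends its budget exactly, but the loss does not come from this. Mix the law of $Y$ with a small mass on the vector whose first $\bar K$ labels are the relevant ones. The oracle is unchanged and now has positive slack, the sparsity rises slightly, and by Lemma~\ref{lem:dual}(ii) the bounds change arbitrarily little. Also, for these examples the proof of Theorem~\ref{thm:lower} uses validity only for distributions with at most $S+\beta$ relevant labels.
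\end{remark}

The lower bound in \eqref{eq:price} comes from a simple operation, which we call \emph{thinning}. A prediction with $k\le\beta$ labels is left unchanged. If it has $k>\beta$ labels, draw $J\in\{\beta,\dots,k\}$ with
\[
\Pr\{J>i\}=\min\{1,\delta'k/i\},\qquad\beta\le i<k,
\]
and keep a uniformly random subset of $J$ of its labels.

\begin{lemma}[Thinning]\label{lem:thin}
The function $\delta Z_a/\beta$ is a certificate for the law of the thinning of $a$. If $\|a\|_0\le\bar K$, each label of $a$ is kept with probability at least $u+\delta'\ln(1/u)$.
\end{lemma}

Thinning therefore turns any rule with the marginal guarantee $\E Z_{\hat f(X)}(Y)\le\beta$ for all $P$ into a $\delta$-valid rule. If labels were infinitely divisible, this would be the randomized Markov inequality of \citet{Ramdas23}, with $\delta$ in place of $\delta'$. The upper bound in \eqref{eq:price} shows that the factor $1-1/\beta$ cannot be avoided.

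The loss in Theorem~\ref{thm:price} is caused by dependence between labels.

\begin{proposition}\label{prop:indep}
If the labels are conditionally independent given $X$ under $P$, then
\[
T^\circ_\delta(P)\ge\Big(1-\sqrt{2\ln(1/\delta)/\beta}-1/\beta\Big)\,T^*(P).
\]
\end{proposition}

Keep $\lambda$ and $\delta$ fixed, let $\beta$ grow, and give independent labels the regression function of Theorem~\ref{thm:price}. The attainable share tends to one, whereas in the examples of that theorem it stays bounded away from one. So $P_X$ and $\eta$ determine the oracle, but they do not determine the best risk of a valid rule.

\section{Discussions and conclusions}\label{sec:discussion}

These results measure how much of the false positive framework of \citet{Chzhen19} survives when its assumption on the regression estimator is removed. For atomless features, almost sure control allows no more than $\beta$ labels. Control outside a fraction $\delta$ of the instances allows exactly the limiting risk $\R_\delta(P)$. We make no claim about the optimality of Chzhen's rates under his own assumptions.

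Three questions remain. For $\beta\ge2$ we know $\rho$ only to within $\delta/\beta$. The factor in Theorem~\ref{thm:compare} has the right order in $L$ for fixed $\beta\ge2$, but we do not know its best dependence on $\beta$. Finally, the rule of Theorem~\ref{thm:upper} has at least $2^L$ variables and an unspecified constant $M$, so it serves only to show that the lower bound is exact. Thinning is cheap, but we have proved it nearly optimal only in the worst case.

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2024)]{Angelopoulos24} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei and T.~Schuster. Conformal risk control. \emph{ICLR}, 2024.
\bibitem[Aumann and Maschler(1995)]{Aumann95} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Barber(2020)]{Barber20} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.} 14, 2020.
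\bibitem[Barber et~al.(2021)]{BCRT21} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Inf. Inference} 10, 2021.
\bibitem[Bates et~al.(2021)]{Bates21} S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik and M.~I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM} 68, 2021.
\bibitem[Chzhen(2019)]{Chzhen19} E.~Chzhen. Classification of sparse binary vectors. arXiv:1903.11867, 2019.
\bibitem[Dughmi and Xu(2017)]{Dughmi17} S.~Dughmi and H.~Xu. Algorithmic persuasion with no externalities. \emph{ACM EC}, 2017.
\bibitem[Dvoretzky et~al.(1951)]{DWW51} A.~Dvoretzky, A.~Wald and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.} 1, 1951.
\bibitem[Feller(1971)]{Feller71} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 1971.
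\bibitem[Fisch et~al.(2022)]{Fisch22} A.~Fisch, T.~Schuster, T.~Jaakkola and R.~Barzilay. Conformal prediction sets with limited false positives. \emph{ICML}, 2022.
\bibitem[Haldane(1945)]{Haldane45} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika} 33, 1945.
\bibitem[Kamenica and Gentzkow(2011)]{Kamenica11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.} 101, 2011.
\bibitem[Lee and Barber(2021)]{Lee21} Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem[Lei and Wasserman(2014)]{Lei14} J.~Lei and L.~Wasserman. Distribution-free prediction bands for non-parametric regression. \emph{J. R. Stat. Soc. B} 76, 2014.
\bibitem[Mafusalov and Uryasev(2018)]{Mafusalov18} A.~Mafusalov and S.~Uryasev. Buffered probability of exceedance: mathematical properties and optimization. \emph{SIAM J. Optim.} 28, 2018.
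\bibitem[Ramdas and Manole(2023)]{Ramdas23} A.~Ramdas and T.~Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.
\bibitem[Reeve et~al.(2023)]{Reeve23} H.~W.~J. Reeve, T.~I. Cannings and R.~J. Samworth. Optimal subgroup selection. \emph{Ann. Statist.} 51, 2023.
\bibitem[Rockafellar and Royset(2010)]{Rockafellar10} R.~T. Rockafellar and J.~O. Royset. On buffered failure probability in design and optimization of structures. \emph{Reliab. Eng. Syst. Saf.} 95, 2010.
\bibitem[Tak\'acs(1967)]{Takacs67} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem[Vovk(2012)]{Vovk12} V.~Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.
\end{thebibliography}

\appendix
\section*{Appendix: Technical lemmas}
\setcounter{section}{1}\setcounter{theorem}{0}

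\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(i) For $\mathcal A\subset\Y$ let $\Delta_{\mathcal A}$ be the polytope of laws $Q'$ with $Q'(Z_a)\ge\beta$ for all $a\in\mathcal A$. Let $\mathcal V$ collect the vertices of all these polytopes. It contains the point masses, since $\Delta_\emptyset=\Delta$. Any $Q'$ is a mixture of vertices $q$ of $\Delta_{\mathcal A}$ for $\mathcal A=\{a:Q'(Z_a)\ge\beta\}$, and these vertices satisfy $v(\pi,q)\ge v(\pi,Q')$. Hence splittings may be restricted to $\mathcal V$, and the certificate inequality need only be checked on $\mathcal V$. Linear programming duality gives
\begin{align*}
c(\pi,Q)&=\max\Big\{\sum_{q\in\mathcal V}w_qv(\pi,q):\ w\ge0,\ \sum_{q\in\mathcal V}w_qq=Q\Big\}\\
&=\min\big\{Q(\ell):\ q(\ell)\ge v(\pi,q)\text{ for all }q\in\mathcal V\big\}.
\end{align*}
The point masses force $\ell\ge0$, so the minimum is attained at a vertex of the dual polyhedron. Such a vertex solves a linear system whose matrix is one of finitely many fixed invertible matrices and whose right side has entries in $[0,1]$. This gives $M$. For measurability, choose in each program the first optimal basic solution in a fixed list of bases.

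(ii) The dependence on $\pi$ is bounded using the maximum, and that on $Q$ using the minimum.

(iii) The case $\|a\|_0\le\beta$ is immediate, so let $\|a\|_0>\beta$. The constant $1$ and the functions $(Z_a-j)_+/(\beta-j)$ are certificates, which gives ``$\le$'' in \eqref{eq:buffer}. If $Q(Z_a)\ge\beta$, the trivial splitting gives $c(a,Q)=1$.

Otherwise, start from the restriction of $Q$ to $\{Z_a\ge\beta\}$ and add continuously the mass of $Q$ at the levels $Z_a=\beta-1,\dots,0$, in this order. The integral of $Z_a-\beta$ starts nonnegative and ends negative. It therefore vanishes for a measure $\mu\le Q$ consisting of all levels above some $j\le\beta-1$ and a part, possibly empty, of level $j$. If $w$ is the mass of $\mu$, then $Q((Z_a-j)_+)=\mu(Z_a-j)=w(\beta-j)$. If $w>0$, the law $\mu/w$ is a component of weight $w$ in a splitting of $Q$, and $v(\pt_a,\mu/w)=1$. So $c(a,Q)\ge w$.
\end{proof}

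Let $\mathcal C$ be the set of pairs $(\pi,\ell)$ such that $\ell\le M$ is a certificate for $\pi\in\Delta$. Since $v$ is linear in $\pi$, this is a convex polytope. It contains $(\pt_0,0)$, where $0$ is the empty prediction. The next lemma uses exchangeability as in conformal risk control \citep{Angelopoulos24}.

\begin{lemma}[Calibration]\label{lem:cal}
Fix a measurable map $x\mapsto(\pi_x,\ell_x)\in\mathcal C$. Given $n$ observations, put $s_i=\ell_{X_i}(Y_i)$ and
\[
\theta=\min\Big\{1,\ \frac{\delta(n+1)}{M+s_1+\dots+s_n}\Big\}.
\]
With probability $\theta$ output a random classifier, generated from the seed alone, whose value at each $x$ has law $\pi_x$. Otherwise output $0$. This rule is $\delta$-valid. Moreover, with $m=\E\ell_X(Y)$,
\[
\E(1-\theta)\le\big((m-\delta)_++M/\sqrt n\big)/\delta .
\]
\end{lemma}

\begin{proof}
Since $Q_x(Z_a)>\beta$ implies $\|a\|_0>\beta$, we have $\pi_x\{a:Q_x(Z_a)>\beta\}\le Q_x(\ell_x)$. Let $s_{n+1}$ be a further independent copy of $s_1$. By exchangeability, with $0/0=0$,
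\[
\E V_P(\hat f)\le m\,\E\theta=\E[\theta s_{n+1}]\le\delta(n+1)\,\E\frac{s_{n+1}}{s_1+\dots+s_{n+1}}\le\delta .
\]
If $\bar s$ is the mean of $s_1,\dots,s_n$, then $1-\theta\le(\bar s+M/(n+1)-\delta)_+/\delta$. Both $\E|\bar s-m|$ and $M/(n+1)$ are at most $M/(2\sqrt n)$.
\end{proof}

Both sides of \eqref{eq:price} rest on the following identity. For weights in $\{0,1\}$ it is the finite population form of the inverse sampling identity of \citet{Haldane45}.

\begin{lemma}\label{lem:sampling}
Let the elements of a set $A$ of size $n$ have weights $z_l\in[0,1]$, and write $z(A')$ for the total weight of a subset $A'$. Let $A_j$ consist of the first $j$ elements in a uniformly random order. For an integer $1\le b\le n$ put $\nu=\max\{j\le n:z(A_j)\le b\}$. Then $\nu\ge b$ and $\E[z(A_\nu)/\nu]=z(A)/n$.
\end{lemma}

\begin{proof}
We have $z(A_b)\le b$, so $\nu\ge b$. The set $A_{j-1}$ arises from $A_j$ by deleting a uniform element. Hence $z(A_j)/j$ is a martingale as $j$ decreases from $n$ to $1$. In this direction $\nu$ is the first index with $z(A_j)\le b$, and optional stopping applies.
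\end{proof}

\section*{Proofs of Proposition~\ref{prop:as} and Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Partition $\mathbb R^D$ into $n$ cells of $P_X$-measure $1/n$, and mark each cell independently with probability $t\in(0,1)$. Obtain $P'$ from $P$ by setting $Y=0$ on the marked cells. The total variation distance between $P'$ and $P$ has mean at most $t$. If the sample is drawn from $P$ independently of the marks, it follows that $\Pr\{\hat f\notin\F_{\bar\beta}(P')\}\le\epsilon+Nt$.

The set $G=\{x:\|\hat f(x)\|_0\ge\beta+1\}$ meets at least $nP_X(G)$ cells in positive measure. If one of them is marked, then $\hat f\notin\F_{\bar\beta}(P')$. Thus
\[
\E\big[1-(1-t)^{nP_X(G)}\big]\le\epsilon+Nt .
\]
Letting $n\to\infty$ and then $t\to0$ gives $\Pr\{P_X(G)>0\}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q_x=\sum_{q\in\mathcal V}w_q(x)q$ be a measurable optimal splitting for $c(\pi_x,Q_x)$. Choose a measurable map $q(x,\cdot):[0,1)\to\mathcal V$ that takes the value $q$ on an interval of length $w_q(x)$. For $\epsilon\in(0,1)$ write $q^\epsilon=(1-\epsilon)q+\epsilon\pt_0$. Since $Z_a(0)=\|a\|_0$,
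\begin{equation}\label{eq:strict}
\|a\|_0>\beta\ \text{ and }\ q(Z_a)\ge\beta\quad\Longrightarrow\quad q^\epsilon(Z_a)>\beta .
\end{equation}
Partition $\mathbb R^D$ into dyadic cubes of side $2^{-j}$, and let $B(x)$ be the cube containing $x$. The probability $\kappa_j$ that two independent features share a cube decreases to $\kappa$. Attach independent uniform variables $\xi_B$ to the cubes. Let $P^\xi$ have marginal $P_X$ and conditional law $q(x,\xi_{B(x)})^\epsilon$ at $x$.

We compare two laws for a triple $(\D,X,\Xi)$. Under the first, we draw $\xi$, then independently $\D\sim(P^\xi)^{\otimes N}$ and $X\sim P_X$, and set $\Xi=\xi_{B(X)}$. Under the second, $\D\sim P^{\otimes N}$, $X\sim P_X$ and a uniform $\Xi$ are independent.

The $N+1$ features have the same law in both cases. Condition on them and suppose that they lie in distinct cubes. Under the first law, $Y_1,\dots,Y_N,\Xi$ are then independent, $\Xi$ is uniform, and $Y_i$ has law $(1-\epsilon)Q_{X_i}+\epsilon\pt_0$. The two laws are therefore within $\binom{N+1}2\kappa_j+N\epsilon$ in total variation.

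Add the independent seed and consider the event
\[
\big\{q(X,\Xi)^\epsilon(Z_{\hat f(X)})>\beta\big\}.
\]
Under the first law its probability is the average over $\xi$ of the expected violation at $P^\xi$, which is at most $\delta$. Under the second law, $\hat f(X)$ and $\Xi$ are independent given $X$, and $\hat f(X)$ has conditional law $\pi_X$. By \eqref{eq:strict} the probability is then at least $\E\sum_qw_q(X)v(\pi_X,q)=C_P(\pi)$. Hence $C_P(\pi)\le\delta+\binom{N+1}2\kappa_j+N\epsilon$. Let $j\to\infty$ and $\epsilon\to0$.
\end{proof}

\section*{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take two disjoint subsamples of size $n=\lfloor N/2\rfloor$. On the first, choose pairs $(\hat\pi_B,\hat\ell_B)\in\mathcal C$, $B\in\mathcal B$, that minimize the empirical risk of the kernel $\hat\pi_{B(x)}$, subject to the empirical mean of $\hat\ell_{B(X)}(Y)$ being at most $\delta$. This is a feasible linear program that depends on finitely many counts. Apply Lemma~\ref{lem:cal} to its solution, using the second subsample. Conditioning on the first subsample shows that the rule is $\delta$-valid.

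Write $b=b_{\mathcal B}(P)$. Let $\zeta$ be the $\ell_1$ distance between the law of $(B(X),Y)$ and its empirical law on the first subsample. By Cauchy--Schwarz, $\E\zeta\le\sqrt{2^L|\mathcal B|/n}$.

Let $\pi$ be any kernel with $C_P(\pi)\le\delta$, and let $\ell_x\le M$ be optimal certificates. The averages $(\bar\pi_B,\bar\ell_B)=\E[(\pi_X,\ell_X)\mid X\in B]$ lie in $\mathcal C$; on null cells use $(\pt_0,0)$. We have
\[
\E\,\bar\ell_{B(X)}(Y)=\E\,\bar Q_{B(X)}(\ell_X)\le\delta+Mb,
\]
and in the same way $\R_P(\bar\pi)\le\R_P(\pi)+b$. The empirical versions of these two quantities are at most $\delta+M(b+\zeta)$ and $\R_P(\pi)+b+\zeta$. Mixing the averaged pairs with $(\pt_0,0)$, with weight at most $M(b+\zeta)/\delta$ on the latter, makes them feasible for the program. Risks lie in $[0,1]$, so
\[
\R_P(\hat\pi)\le\R_P(\pi)+b+2\zeta+M(b+\zeta)/\delta .
\]
The true mean of $\hat\ell_{B(X)}(Y)$ is at most $\delta+M\zeta$. By Lemma~\ref{lem:cal}, calibration adds at most $M(\zeta+n^{-1/2})/\delta$ to the conditional expected risk. Since $M/\delta\ge1$,
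\[
\E\R_P(\hat f)\le\R_P(\pi)+\frac M\delta\big(2b+4\E\zeta+n^{-1/2}\big).
\]
Taking the infimum over $\pi$ proves the inequality.

Finally, use nested finite partitions $\mathcal B_N$ that generate the Borel $\sigma$-field and satisfy $|\mathcal B_N|=o(N)$. Martingale convergence gives $b_{\mathcal B_N}(P)\to0$ for every $P$. For atomless $P$, Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
If $\delta$-valid rules $\hat f_N$ converge to $f$ at $P$, then Theorem~\ref{thm:lower} and Lemma~\ref{lem:dual}(ii) give
\[
C_P(f)\le\delta+2\Pr\{\hat f_N(X)\ne f(X)\}\longrightarrow\delta .
\]
Conversely, suppose that $C_P(f)\le\delta$. Apply Lemma~\ref{lem:cal} with $n=N$ to the kernel $f$ and its optimal certificates under $P$. The rule is $\delta$-valid. Under $P$ we have $m\le\delta$, so it outputs $f$ with probability at least $1-M/(\delta\sqrt N)$. The last assertion follows because convergence of the predictions implies convergence of the expected risk.
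\end{proof}

\section*{Proof of Theorem~\ref{thm:compare}}

\begin{proof}
Let $n=\lfloor L/\beta\rfloor$. Draw $Y_1,\dots,Y_n$ independently from $Q$, and let $\hat Q_r$ be the empirical law of the first $r$ draws. It takes finitely many values and has mean $Q$, so it defines a splitting and $c(\pi,Q)\ge\E v(\pi,\hat Q_r)$. Summing with weights $1/r$ gives
\begin{equation}\label{eq:harmonic}
\ln(en)\,c(\pi,Q)\ge\sum_{a:\,\|a\|_0>\beta}\pi(a)\sum_{r=1}^n\frac1r\Pr\{\hat Q_r(Z_a)\ge\beta\}.
\end{equation}
Fix $a$ with $\|a\|_0>\beta$. Put $G_i=\lfloor Z_a(Y_i)/\beta\rfloor\in\{0,\dots,n\}$, $g=\E G_1$ and $\Sigma_r=G_1+\dots+G_r$. Then $\Sigma_r\ge r$ implies $\hat Q_r(Z_a)\ge\beta$. Let $\tau$ be the first $r\ge1$ with $\Sigma_r\ge r$, and $\tau=\infty$ if there is none.

We use the classical cyclic argument \citep[Chapter~XII]{Feller71}. On $\{\Sigma_r\ge r\}$, at most one cyclic shift of $(G_1-1,\dots,G_r-1)$ has all its proper partial sums negative. Indeed, two such shifts would cut the cycle into two arcs with negative sums. By exchangeability, $\Pr\{\tau=r\}\le\Pr\{\Sigma_r\ge r\}/r$. So the inner sum in \eqref{eq:harmonic} is at least $\Pr\{\tau\le n\}$.

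The ballot theorem \citep{Takacs67} states that, for i.i.d.\ nonnegative integer summands,
\[
\Pr\{\Sigma_r<r\text{ for all }1\le r\le n\mid\Sigma_n\}=(1-\Sigma_n/n)_+ .
\]
Hence
\[
\Pr\{\tau\le n\}=\E\min\{1,\Sigma_n/n\}\ge1-\E\prod_{i=1}^n(1-G_i/n)\ge1-e^{-g}\ge\tfrac12\min\{1,g\}.
\]
Since $(Z_a-\beta+1)_+\le\beta\lfloor Z_a/\beta\rfloor$, formula \eqref{eq:buffer} with $j=\beta-1$ gives $c(a,Q)\le\beta\min\{1,g\}$. With \eqref{eq:harmonic}, this proves the first claim.

The theorem of \citet{DWW51} states that, for finitely many finite atomless measures $\mu_i$ and a kernel $\pi$ into a finite set, there is a measurable $f$ with $\mu_i\{f=a\}=\int\pi_x(a)\,d\mu_i(x)$ for all $i$ and $a$. Apply it to the measures whose densities with respect to $P_X$ are $c(a,Q_x)$ and the conditional risk of $a$, for $a\in\Y$. It gives a classifier with $\R_P(f)=\R_P(\pi)$ and
\[
C_P(f)=\E\sum_a\pi_X(a)\,c(a,Q_X)\le\Lambda\,C_P(\pi).
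\]
Thus $\R^\circ_{\Lambda\delta}(P)\le\R_\delta(P)$. The other inequality holds because classifiers are kernels.

For the last claim we use the proof of Theorem~\ref{thm:price} below, which does not depend on the present theorem. Take $S=L-\beta$ and $\delta=\lambda=\beta/L$, so that $u=\lambda$. The distribution in \eqref{eq:block} satisfies $T^\circ_{\Lambda\delta}(P)/S\le\lambda+\Lambda\delta$, while $T_\delta(P)/S\ge\lambda+\delta'\ln(L/\beta)$ by \eqref{eq:price}. So the comparison requires $\Lambda\ge(1-1/\beta)\ln(L/\beta)$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:price}}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $A$ be the set of labels of $a$ and $k=|A|$. Both claims are trivial if $k\le\beta$, so let $k>\beta$. The thinned set has the law of $A_J$, with $J$ independent of the random order in Lemma~\ref{lem:sampling}. We claim that, for all weights $z_l\in[0,1]$,
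\begin{equation}\label{eq:thin}
\Pr\{z(A_J)>\beta\}\le\delta\,z(A)/\beta .
\end{equation}
This is clear if $z(A)\le\beta$. Otherwise take $b=\beta$ in Lemma~\ref{lem:sampling}. Then $\beta\le\nu<k$ and $z(A_\nu)>\beta-1$, so
\[
\Pr\{z(A_J)>\beta\}=\Pr\{J>\nu\}\le\frac{\delta k}{\beta}\,\E\frac{\beta-1}{\nu}\le\frac{\delta k}\beta\,\E\frac{z(A_\nu)}\nu=\frac{\delta\,z(A)}\beta .
\]
Apply \eqref{eq:thin} to the weights $(1-\epsilon)z_l+\epsilon$ and let $\epsilon\to0$. This gives $\Pr\{J>\beta,\ z(A_J)\ge\beta\}\le\delta z(A)/\beta$. With $z_l=Q'\{y:y^l=0\}$, this is the certificate inequality at $Q'$.

Each label is kept with probability
\[
\frac{\E J}k=\frac\beta k+\frac1k\sum_{i=\beta}^{k-1}\min\Big\{1,\frac{\delta'k}i\Big\}\ge\frac\beta k+\int_{\beta/k}^1\min\{1,\delta'/t\}\,dt .
\]
The right side is nondecreasing in $\beta/k$. At $\beta/k=\lambda$ it equals $u+\delta'\ln(1/u)$.
\end{proof}

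\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Lower bounds.} Let $P\in\mathcal P_S$. Summing $\eta^l$ and $1-\eta^l$ over the labels of $f^*(x)$ shows that $K(x)\le\bar K$ almost everywhere. By Lemma~\ref{lem:thin}, the thinning of $f^*$ has cost at most $(\delta/\beta)\,\E Q_X(Z_{f^*(X)})\le\delta$ and keeps a share at least $u+\delta'\ln(1/u)$ of the true positives. This is the left side of \eqref{eq:price}.

Let $t^*(x)$ and $t_\beta(x)$ be the sums of the $K(x)$ largest and of the $\beta$ largest values $\eta^l(x)$. Then $t_\beta\ge\lambda t^*$. As $P_X$ is atomless, there is a set $G$ of measure $\delta$ on which $t^*-t_\beta$ takes its largest values. Let $f$ be the oracle on $G$ and the top-$\beta$ classifier elsewhere. Then $C_P(f)\le\delta$ and
\[
T_P(f)\ge\E t_\beta(X)+\delta\,\E(t^*-t_\beta)(X)\ge\big(\lambda+(1-\lambda)\delta\big)T^*(P).
\]

In the two examples that follow, $Y$ is independent of $X$ and has the regression function given in the theorem. The oracle predicts the first $\bar K$ labels, and $T^*(P)=S$. If $a$ contains $k(a)$ of these labels, its expected number of true positives is $Sk(a)/\bar K$.

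\emph{Upper bound on $\rho^\circ$.} Let $\mathbf 1$ be the indicator vector of the first $\bar K$ labels, and let $Y$ have law $Q=\lambda\pt_0+(1-\lambda)\pt_{\mathbf 1}$. If $k=k(a)>\beta$, the splitting
\[
Q=\frac k{\bar K}\Big(\frac\beta k\,\pt_0+\Big(1-\frac\beta k\Big)\pt_{\mathbf 1}\Big)+\Big(1-\frac k{\bar K}\Big)\pt_{\mathbf 1}
\]
shows that $c(a,Q)\ge k/\bar K$. If $k\le\beta$, then $k/\bar K\le\lambda$. In both cases $k(a)/\bar K\le\lambda+(1-\lambda)c(a,Q)$. Hence every classifier satisfies
\begin{equation}\label{eq:block}
T_P(f)/S\le\lambda+(1-\lambda)\,C_P(f).
\end{equation}

\emph{Upper bound on $\rho$.} Note that $u<1$. For $t\in[u,1]$ put $m(t)=1+\lfloor(\beta-1)/t\rfloor$. Since $u\ge\beta/\bar K$, we have $\beta\le m(t)\le\bar K$. Let
\[
I=\int_u^1m(t)\,dt\le1-u+(\beta-1)\ln\frac1u,\qquad p=\frac{\beta(1-u)}I\le1 .
\]
Define the law $Q$ of $Y$ as follows. Start from $\mathbf 1$. With probability $p$, draw $t$ uniformly from $[u,1]$ and erase a uniformly random subset of $m(t)$ of the $\bar K$ labels. The expected number of erased labels is $\beta$, so $\eta$ is as required.

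Fix $a$ with $k=k(a)>\beta$. Let $h(t)$ be the probability that a uniform subset of size $m(t)$ contains at least $\beta$ labels of $a$. We claim that
\begin{equation}\label{eq:h}
\int_u^1h(t)\,dt\ge\frac k{\bar K}-u .
\end{equation}
If $\beta=1$, then $h\equiv k/\bar K\le1$ and \eqref{eq:h} holds. If $\beta\ge2$, apply Lemma~\ref{lem:sampling} to the first $\bar K$ labels with $z_l=a^l$ and $b=\beta-1$. Then $z(A_\nu)=\beta-1$, so $W=(\beta-1)/\nu$ lies in $(0,1]$ and has mean $k/\bar K$. Moreover,
\[
h(t)=\Pr\{\nu\le m(t)-1\}=\Pr\{W\ge t\}.
\]
The integral in \eqref{eq:h} therefore equals $\E(W-u)_+\ge k/\bar K-u$.

By construction $Q\{Z_a\ge\beta\}\ge(\beta/I)\int_u^1h(t)\,dt$. If instead $k(a)\le\beta$, then $k(a)/\bar K\le u$. So every $a\in\Y$ satisfies
\[
\frac{k(a)}{\bar K}\le u+\frac I\beta\sum_yQ(\{y\})\,v(\pt_a,\pt_y).
\]
Average over $a\sim\pi_x$. The resulting sum over $y$ is the value of the splitting of $Q$ into point masses, so it is at most $c(\pi_x,Q)$. Every kernel with $C_P(\pi)\le\delta$ thus satisfies
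\[
\frac{T_P(\pi)}S\le u+\frac I\beta\,C_P(\pi)\le u+\delta'\ln\frac1u+(1-u)\frac\delta\beta .
\]
For $\beta=1$ we have $\delta'=0$ and $u=\lambda$, so this bound equals $\rho^\circ$. Since $\rho\ge\rho^\circ$ by definition, the two then coincide.
\end{proof}

\section*{Proof of Proposition~\ref{prop:indep}}

\begin{proof}
Put $\epsilon=\sqrt{2\ln(1/\delta)/\beta}$. We may assume that $\epsilon<1$. Let $a=f(x)$ be the longest initial segment of the oracle's ranking with $Q_x(Z_a)\le(1-\epsilon)\beta$, and let $k\le K(x)$ be its length. By Jensen's inequality, $e^{t(Z_a-\beta)}$ is a certificate for $\pt_a$ whenever $t\ge0$. With $e^t=1/(1-\epsilon)$, independence gives
\[
c(a,Q_x)\le\exp\big((1-\epsilon)\beta(e^t-1)-t\beta\big)=\exp\big(\beta(\epsilon+\ln(1-\epsilon))\big)\le e^{-\beta\epsilon^2/2}=\delta .
\]
Thus $C_P(f)\le\delta$. Because the labels are ranked by decreasing $\eta^l(x)$, the prediction $a$ has at least a share $k/K(x)$ of the oracle's expected true positives at $x$, and $Q_x(Z_a)\le\beta k/K(x)$. If $k<K(x)$, maximality gives $Q_x(Z_a)>(1-\epsilon)\beta-1$. In all cases $k/K(x)\ge1-\epsilon-1/\beta$, and integrating over $x$ completes the proof.
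\end{proof}

\end{document}
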